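\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\begin{center}
\large\textbf{Optimal Error Bounds for Comparing Sets of Functional Data\\ by Random Projections}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two sets of $N$ curves can be compared by averaging the Kolmogorov--Smirnov distances between their projections on $M$ random directions. We prove that this average deviates from its population value by $\gamma$ or more with probability at most $Ce^{-\kappa\gamma^2}$, where $C$ is an absolute constant, $\kappa=M(2-M/N)$ if $M\le N$, and $\kappa=N$ if $M\ge N$. Nothing is assumed about the laws of the curves or of the directions. The exponent is optimal for every limiting ratio $M/N$, and the bound is sharp up to a constant factor when this ratio is positive. Thus $N$ directions give the same worst-case exponent as infinitely many, and no smaller proportion does. An explicit threshold for clustering the data sets by law follows.
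\end{abstract}
\textit{Keywords:} Dvoretzky--Kiefer--Wolfowitz inequality, Random projections, Functional data.

\section{Introduction}

Deciding which of several functional data sets share a law requires a distance between laws that can be estimated from a finite sample. Building on Cuesta-Albertos, Fraiman and Ransford \cite{CFR}, Galves, Najman, Svarc and Vargas \cite{GNSV} use the mean $D$ of the Kolmogorov--Smirnov distance between projections on a Gaussian direction. They estimate it by the average $\hat D$ obtained from $N$ curves per set and $M$ directions. For continuous laws satisfying the Carleman condition, their main theorem states that
\begin{equation}\label{eq:old}
\PP(|\hat D-D|\ge\gamma)\le 2e^{-M\gamma^2/2}+2e^{-M\gamma^2/32}+2Ce^{-N\gamma^2/16}.
\end{equation}
Najman and Svarc \cite{NS} recently carried the same bound over to mixtures of Gaussian directions.

Sharper inequalities are known for real data. When the two laws coincide, Wei and Dudley \cite{WD} give the bound $e^{1-N\gamma^2}$. When they differ, Underwood and Paillusson \cite{UP} give a bound of order $\sqrt N\gamma\,e^{-N\gamma^2}$ and suggest that it can be tightened. For other averages over projections, Nadjahi et al.\ \cite{Nad} and Tran and Schreuder \cite{TS} estimate the sampling error and the Monte Carlo error separately. Treating both at once by the inequality of McDiarmid \cite{McD} gives the exponent $2NM/(N+2M)$, after subtracting a bias term from $\gamma$ (see Remark \ref{rem:const}). With all these approaches, using finitely many directions has a cost.

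We find the optimal exponent. Theorem \ref{th:main} shows that, for arbitrary laws and all $N$, $M$ and $\gamma>0$,
\begin{equation}\label{eq:new}
\PP(|\hat D-D|\ge\gamma)\le Ce^{-\kappa\gamma^2},\qquad
\kappa=\begin{cases}M(2-M/N)&\text{if }M\le N,\\ N&\text{if }M\ge N.\end{cases}
\end{equation}
The exponent is at least $16$ times the one in \eqref{eq:old}, it always exceeds $2NM/(N+2M)$, and there is no bias term or polynomial factor. Theorem \ref{th:opt} shows that $\kappa$ cannot be improved, even under the hypotheses of \cite{GNSV}. In particular, the cost of sampling the directions leaves the exponent exactly at $M=N$. Our proof gives no useful numerical value of $C$ for upward deviations. The constants needed for clustering are explicit and small, and they are used in Theorem \ref{th:clust}.

The value of $\kappa$ can be explained as follows. Suppose that a proportion $q$ of the directions all see the same two samples from a common law, and that the other directions separate the samples completely. The tail of $\hat D$ is then governed by the variance $q(1-q)/M+q^2/(2N)$, whose maximum over $q\in[0,1]$ is $1/(2\kappa)$. To prove that nothing worse can happen, we split the law of the directions into two-point laws with a common mean distance. Two directions are enough to retain the competition between the two errors, and few enough for the suprema in the Kolmogorov--Smirnov distances to cost only a constant factor.

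\section{Clustering procedure}

We recall the procedure of \cite{GNSV}. The data sets are indexed by a set $\mathcal U$ with $S_U\ge2$ elements, and $\hat D(u,v)$ is a dissimilarity between them. The \textit{complete linkage} of two disjoint subsets of $\mathcal U$ is the largest value of $\hat D(u,v)$ with $u$ in one and $v$ in the other. Fix $\gamma>0$. Starting from the singletons, merge two clusters of smallest linkage for as long as that linkage is below $\gamma$, breaking ties arbitrarily. Call the resulting partition $\hat P(\gamma)$. The target is the partition $P^*$ whose blocks collect the data sets with a common law.

\section{Preliminary definitions}

Let $F=L^2([0,T])$, and let $W$ and $Q^u$, $u\in\mathcal U$, be Borel probability measures on $F$. The curves $Y^u_1,\dots,Y^u_N$ have law $Q^u$, the directions $B_1,\dots,B_M$ have law $W$, and all of them are independent. For $h\in F$, let $f^{u,h}$ be the distribution function of $\langle Y^u_1,h\rangle$, and let $\hat f^{u,h}$ be the empirical distribution function of the $\langle Y^u_n,h\rangle$, $n\le N$.

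\begin{definition}[Projected distances]
For $u\neq v$ put $d(h)=\|f^{u,h}-f^{v,h}\|_\infty$, $\hat d(h)=\|\hat f^{u,h}-\hat f^{v,h}\|_\infty$, and
\[
D=D(u,v)=\int d(h)\,W(dh),\qquad \hat D=\hat D(u,v)=\frac1M\sum_{m=1}^M\hat d(B_m).
\]
\end{definition}

If $W$ has full support, as the law of the Brownian bridge does, then $D=0$ only if $Q^u=Q^v$. Indeed, the two characteristic functionals are continuous and then agree on a dense set.

From now on $C$ denotes an absolute constant that may change from line to line. We write $\KL$ for relative entropy, and $\kl(p\|p_0)$ for its value on two Bernoulli laws. We use three known bounds.
\begin{itemize}
\item Hoeffding \cite{Hoe}: if $\xi\in[0,1]$, then $\EE e^{t(\xi-\EE\xi)}\le e^{t^2/8}$ for all real $t$.
\item Massart \cite{Mas}: the uniform distance $\Delta$ between a distribution function and its empirical version from $n$ observations satisfies $\PP(n\Delta^2\ge t)\le2e^{-t}$. Hence $\EE e^{n\Delta^2}\le3$ and $\EE\Delta\le\sqrt{\pi/(2n)}$.
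\item Wei and Dudley \cite[Theorem 1]{WD}: if $f^{u,h}=f^{v,h}$, then $\PP(N\hat d(h)^2\ge t)\le e^{1-t}$. The quantile transform shows that continuity of $f^{u,h}$ is not needed.
\end{itemize}

We also need four elementary lemmas, whose ideas are not new. The first is the rule for merging $p$-values by their geometric mean, see Vovk and Wang \cite{VW}.

\begin{lemma}\label{lem:avg}
Let $(X_\omega)$ be a bounded, jointly measurable family of random variables such that $\PP(X_\omega\ge y)\le Ke^{-y}$ for all $\omega$ and all real $y$. Any average $X=\int X_\omega\,\Pi(d\omega)$ satisfies $\PP(X\ge y)\le Ke^{1-y}$.
\end{lemma}
\begin{proof}
We have $1_{\{X\ge y\}}\le\int(X_\omega-y+1)_+\Pi(d\omega)$ and $\EE(X_\omega-y+1)_+\le\int_{y-1}^\infty Ke^{-t}dt$.
\end{proof}

The second is the decomposition used in the Skorokhod embedding.

\begin{lemma}\label{lem:two}
Every probability measure $W$ on $F$ is a mixture of probability measures $w_1\delta_{h_1}+w_2\delta_{h_2}$ with $w_1,w_2>0$ and $w_1d(h_1)+w_2d(h_2)=\int d(h)W(dh)$. Here $h_1=h_2$ is allowed.
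\end{lemma}
\begin{proof}
Call the integral $D$. On $\{d=D\}$ use point masses. If the complement has positive measure, put $A=\int(d-D)_+dW=\int(D-d)_+dW$. The restriction of $W$ to it equals
\[
\frac1A\iint_{d(h_1)<D<d(h_2)}\big[(d(h_2)-D)\delta_{h_1}+(D-d(h_1))\delta_{h_2}\big]W(dh_1)W(dh_2),
\]
and each bracket, once normalised, has the required form.
\end{proof}

The third is a binary form of the inequality behind Kemperman's proof of Pinsker's inequality \cite{Kem}.

\begin{lemma}\label{lem:kl}
Let $0\le p_0<p\le1$ and $\tilde p=(p+2p_0)/3$. For $\lambda\ge0$,
\[
\lambda(p-p_0)-M\,\kl(p\|p_0)\le\frac{\lambda^2}{2M}\,\tilde p(1-\tilde p).
\]
\end{lemma}
\begin{proof}
Put $p_t=p_0+t(p-p_0)$. Taylor's formula and Jensen's inequality for the density $2(1-t)$ give
\[
\kl(p\|p_0)=(p-p_0)^2\int_0^1\frac{(1-t)\,dt}{p_t(1-p_t)}\ge\frac{(p-p_0)^2}{2\tilde p(1-\tilde p)}.
\]
Now complete the square.
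\end{proof}

The fourth uses the Gaussian linearisation familiar from the Curie--Weiss model.

\begin{lemma}\label{lem:mf}
Let $\xi_1,\dots,\xi_M$ be independent with law $\mu$ on $[0,1]$, and let $\bar\xi$ be their average. Let $g\in C([0,1])$ and $\Lambda\in C^2([0,1])$, with $\Lambda''\le2\beta$ and $0\le\beta\le32M/27$. For $y\in[0,1]$, let $\nu_y$ be the probability measure proportional to $e^{(\Lambda'(y)t+g(t))/M}\mu(dt)$. Some $y$ equals the mean of $\nu_y$, and for every such $y$,
\[
\EE\exp\Big\{\Lambda(\bar\xi)+\frac1M\sum_mg(\xi_m)\Big\}\le1.6\,\exp\Big\{\Lambda(y)+\int g\,d\nu_y-M\,\KL(\nu_y\|\mu)\Big\}.
\]
\end{lemma}
\begin{proof}
The mean of $\nu_y$ is a continuous map of $[0,1]$ into itself, so it has a fixed point. Insert $\Lambda(\bar\xi)\le\Lambda(y)+\Lambda'(y)(\bar\xi-y)+\beta(\bar\xi-y)^2$ and change the law of the $\xi_m$ to $\nu_y$. This bounds the left side by the exponential on the right times $\EE_{\nu_y}e^{\beta(\bar\xi-y)^2}$. With $G$ an independent standard normal variable, Hoeffding's bound gives
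\[
\EE_{\nu_y}e^{\beta(\bar\xi-y)^2}=\EE_{\nu_y}e^{\sqrt{2\beta}\,G(\bar\xi-y)}\le\EE e^{\beta G^2/(4M)}=\Big(1-\frac\beta{2M}\Big)^{-1/2}\le\sqrt{\frac{27}{11}}<1.6.\qedhere
\]
\end{proof}

\section{A bound for two directions}

This section controls the sampling error along two fixed directions. We partition the set of thresholds and recover on each cell the factor lost by Chernoff's bound, a strategy that goes back to Talagrand \cite{Tal}. The variance factor $\sigma^2$ below is chosen so that it can be averaged over the mixture of Lemma \ref{lem:two}.

\begin{proposition}\label{prop:pair}
Let $h_1,h_2\in F$, and let $w_1,w_2>0$ have sum one. Put
\[
z_j=1-d(h_j),\quad\bar z=\sum_jw_jz_j,\quad\chi=\sum_jw_jz_j(1-z_j),\quad\sigma^2=\max\{\bar z,\tfrac1{10}\}^2+2\chi .
\]
For $0<\lambda\le2N$ and all real $y$,
\[
\PP\Big(\sum_jw_j\big(\hat d(h_j)-d(h_j)\big)\ge y\Big)\le C\exp\Big\{-\lambda y+\frac{\lambda^2\sigma^2}{4N}\Big\}.
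\]
\end{proposition}

\begin{proof}
Label the directions so that $\delta=z_1-z_2\ge0$. Put
\[
\ell=\lambda/N\le2,\qquad x=\ell\sqrt N,\qquad\omega=w_1w_2x^2,\qquad\eta_j=1/(w_jx^2).
\]

\textit{Step 1: reduction to uniform variables.}
The distance $\hat d(h)$ is the larger of the values of $\sup_t(\hat f^{u,h}-\hat f^{v,h})(t)$ at $h$ and at $-h$, and $d(-h)=d(h)$. At the price of a factor $4$, we may therefore replace each $\hat d(h_j)$ by this one-sided supremum.

The randomised quantile transform gives uniform variables $U_{n,j},V_{n,j}$ on $[0,1]$ such that almost surely, for all $t$,
\[
\langle Y_n^u,h_j\rangle>t\iff U_{n,j}<1-f^{u,h_j}(t),\qquad
\langle Y_n^v,h_j\rangle\le t\iff V_{n,j}\le f^{v,h_j}(t).
\]
The pairs $(U_{n,1},U_{n,2})$ and $(V_{n,1},V_{n,2})$ form two independent i.i.d.\ sequences. For $s\in\mathcal S=[0,z_1]\times[0,z_2]$ define
\[
\xi_n(s)=\sum_jw_j\big(1_{\{V_{n,j}<s_j\}}+1_{\{U_{n,j}<z_j-s_j\}}\big),\qquad Z(s)=\bar z-\frac1N\sum_n\xi_n(s).
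\]
The variable $\xi_n(s)$ has mean $\bar z$ and is a sum of two independent variables in $[0,1]$, so $\Var\,\xi_n(s)\le\bar z$. Given $t_1,t_2$, take $s_j=\min\{f^{v,h_j}(t_j),z_j\}$. Then $z_j-s_j\le1-f^{u,h_j}(t_j)$, and hence
\[
\sum_jw_j\big[(\hat f^{u,h_j}-\hat f^{v,h_j})(t_j)-d(h_j)\big]\le Z(s).
\]
It suffices to bound $\PP(\sup_{\mathcal S}Z\ge y)$. Let $\mathcal G=\mathcal S\cap(\eta_1\mathbb Z\times\eta_2\mathbb Z)$. This grid has at most $(1+x^2)^2$ points, and the cells $\mathcal S_s=\mathcal S\cap\prod_j[s_j,s_j+\eta_j)$, $s\in\mathcal G$, cover $\mathcal S$.

\medskip
\textit{Step 2: one cell.}
Fix $s\in\mathcal G$, put $\mathcal M(s)=\EE e^{\lambda Z(s)}$, and let $d\tilde\PP=e^{\lambda Z(s)}d\PP/\mathcal M(s)$. Under $\tilde\PP$ the quadruples $(U_{n,1},U_{n,2},V_{n,1},V_{n,2})$ remain i.i.d., with density in $[e^{-2\ell},e^{2\ell}]$ relative to their original law. Split $\{1,\dots,N\}$ into halves $H_1,H_2$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, and put
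\[
R_i=\ell\sup_{t\in\mathcal S_s}\Big|\sum_{n\in H_i}\big(\xi_n(s)-\xi_n(t)\big)\Big|.
\]
We claim that
\begin{equation}\label{eq:osc}
\tilde\EE e^{4R_i}\le C.
\end{equation}
The variable $R_i$ is at most a sum of four terms of the form
\[
X=\ell w_j\sup_I\Big|\sum_{n\in H_i}\big(1_{\{\zeta_n\in I\}}-|I|\big)\Big|.
\]
Here $\zeta_n$ is $U_{n,j}$ or $V_{n,j}$, and $I$ runs through the initial, or the final, segments of an interval $I_0\subset[0,1]$ of length at most $\eta_j$. Replacing $|I|$ by $\tilde\PP(\zeta_n\in I)$ changes $X$ by at most $\ell w_jN(e^{2\ell}-1)\eta_j\le C$. Let $L$ be the number of $n\in H_i$ with $\zeta_n\in I_0$. It is binomial with mean $L_0\le e^4N\eta_j$. Let $\Delta$ be the Kolmogorov distance between the empirical law of these $L$ points and their conditional law under $\tilde\PP$, with $\Delta=0$ if $L=0$. Then
\[
X\le C+\ell w_j\big(L\Delta+|L-L_0|\big).
\]
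Put $b=16\ell w_j\le32$ and note that $bL\Delta\le L\Delta^2+b^2L/4$. Massart's bound, applied given $L$, and the binomial bound $\tilde\EE e^{tL}\le\exp\{L_0(e^t-1)\}$ yield
\[
\tilde\EE e^{16X}\le C\,\tilde\EE e^{b^2L/4+b|L-L_0|}\le Ce^{CL_0b^2}\le C,
\]
because $L_0b^2\le Cw_j$. H\"older's inequality now gives \eqref{eq:osc}.

Let $\varepsilon(s)\le1$ be the supremum of $\tilde\PP(\ell\sum_{n\in H_i}\xi_n(s)\in I)$ over $i=1,2$ and over intervals $I$ of length one. Put $A=\lambda(y-Z(s))$. If $\sup_{\mathcal S_s}Z\ge y$, then $R_1+R_2\ge A$. Each $R_i$ depends only on its own half, which is independent of the other half. Conditioning on that half and using \eqref{eq:osc}, we obtain
\begin{align}
\PP\big(\sup\nolimits_{\mathcal S_s}Z\ge y\big)
&\le\mathcal M(s)e^{-\lambda y}\sum_{k\in\mathbb Z}e^{k+1}\sum_{i=1}^2\tilde\PP(k\le A<k+1,\ R_i\ge k/2)\nonumber\\
&\le\mathcal M(s)e^{-\lambda y}\sum_{k\in\mathbb Z}2e^{k+1}\varepsilon(s)\min\{1,Ce^{-2k}\}
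\le C\varepsilon(s)\mathcal M(s)e^{-\lambda y}.\nonumber
\end{align}
It remains to prove that
\begin{equation}\label{eq:goal}
\sum_{s\in\mathcal G}\varepsilon(s)\mathcal M(s)\le Ce^{x^2\sigma^2/4}.
\end{equation}

\textit{Step 3: the Laplace transform.}
Put $a=1-e^{-\ell}$ and $J(w)=1-aw-e^{-\ell w}$, which is nonnegative on $[0,1]$. For any events $E_1,E_2$,
\[
e^{-\ell(w_11_{E_1}+w_21_{E_2})}=1-a(w_11_{E_1}+w_21_{E_2})-J(w_1)1_{E_1\setminus E_2}-J(w_2)1_{E_2\setminus E_1}.
\]
If the events have probabilities $p_1,p_2$, the expectation is therefore at most
\[
\psi(p)=1-a(w_1p_1+w_2p_2)-J(w_1)(p_1-p_2)_+-J(w_2)(p_2-p_1)_+ .
\]
Use this formula to define $\psi$ on $\RR^2$. With $z=(z_1,z_2)$, put
\[
\Sigma(s)=\psi(s)+\psi(z-s),\quad\Gamma(s)=\psi(s)-\psi(z-s),\quad\tau(s)=\operatorname{dist}(s_1-s_2,[0,\delta]).
\]
On $\mathcal S$ we have $0<\Sigma\le2$, so
\begin{equation}\label{eq:M1}
\mathcal M(s)\le e^{\lambda\bar z}\Big(\frac{\Sigma^2-\Gamma^2}4\Big)^N\le e^{\lambda\bar z}\Big(\frac\Sigma2\Big)^{2N}e^{-N\Gamma^2/4}.
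\end{equation}
Since $2-a\bar z=1+e^{-\ell\bar z}+J(\bar z)$,
\begin{equation}\label{eq:Sigma}
\Sigma(s)=1+e^{-\ell\bar z}+J(\bar z)-\delta J(w_1)-\big(J(w_1)+J(w_2)\big)\tau(s).
\end{equation}

Let $\phi[\,\cdot\,]$ denote the divided differences of $\phi(t)=e^{-\ell t}$, so that $J(w)=w(1-w)\phi[0,w,1]$. The Hermite--Genocchi formula states that
\[
\phi[t_0,t_1,t_2]=\tfrac12\ell^2\,\EE e^{-\ell(\theta_0t_0+\theta_1t_1+\theta_2t_2)},
\]
with $\theta$ uniform on the simplex. On $[0,1]^3$ this is decreasing in each argument, and it is at least $c\ell^2$ with $c=e^{-2}/2$. By convexity of the exponential,
\[
\phi[0,\bar z,1]\le\tfrac16\ell^2(1+e^{-\ell\bar z}+e^{-\ell})\le\tfrac14\ell^2(1+e^{-\ell\bar z}).
\]
Also $\bar z\ge w_1\delta$, whence
\begin{align*}
\phi[0,w_1,1]-\delta\phi[0,\bar z,1]&\ge\phi[0,w_1,1]-\delta\phi[0,w_1\delta,1]=\frac{\phi[w_1,1]-\phi[w_1\delta,1]}{w_1}\\
&=(1-\delta)\,\phi[w_1\delta,w_1,1]\ge c\ell^2(1-\delta).
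\end{align*}
As $\bar z(1-\bar z)=\chi+w_1w_2\delta^2$, these two estimates give
\[
J(\bar z)-\delta J(w_1)\le\tfrac14\ell^2\chi(1+e^{-\ell\bar z})-c\ell^2w_1w_2\delta(1-\delta).
\]
Substitute this in \eqref{eq:Sigma}, and use $J(w_1)\ge c\ell^2w_1w_2$ and $1+e^{-\ell\bar z}\le2$. We find
\[
\Sigma(s)\le(1+e^{-\ell\bar z})\exp\big\{\tfrac14\ell^2\chi-\tfrac12c\ell^2w_1w_2[\delta(1-\delta)+\tau(s)]\big\}.
\]
Now $e^{\ell\bar z}(1+e^{-\ell\bar z})^2/4=\cosh^2(\ell\bar z/2)\le e^{\ell^2\bar z^2/4}$ and $N\Gamma^2/4\ge\sqrt N|\Gamma|-1$. Thus \eqref{eq:M1} gives
\begin{equation}\label{eq:M2}
\mathcal M(s)\le e^{1+x^2\sigma^2/4}\,e^{-c\omega\delta(1-\delta)}\,\Theta(s),\qquad\Theta(s)=e^{-c\omega\tau(s)-\sqrt N|\Gamma(s)|}.
\end{equation}

\textit{Step 4: summation over the grid.}
If $x\le2$, the grid has at most $25$ points and \eqref{eq:goal} follows from \eqref{eq:M2}. Assume $x>2$, so that $N\ge2$. Put $v_0=e^{-4}/400$.

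If $\Var\,\xi_1(s)<v_0$, the inequality $e^t\le1+t+t^2e^{|t|}/2$ gives $\mathcal M(s)\le e^{e^4v_0x^2/2}=e^{x^2/800}$. Since $\sigma^2/4\ge1/400$, these points contribute at most $(1+x^2)^2e^{x^2/800}\le Ce^{x^2\sigma^2/4}$ to \eqref{eq:goal}.

At every other point, $\xi_1(s)\in[0,2]$ has variance at least $e^{-4}v_0$ under $\tilde\PP$. Each half has at least $N/3$ elements, so the Berry--Esseen theorem gives $\varepsilon(s)\le C/(\ell\sqrt N)+C/\sqrt N\le C/x$. Such points exist only if $\bar z\ge v_0$. In view of \eqref{eq:M2} and the boundedness of $(1+t)e^{-ct}$ for $t\ge0$, it is enough to show that
\begin{equation}\label{eq:sum}
\sum_{s\in\mathcal G}\Theta(s)\le Cx\big(1+\omega\delta(1-\delta)\big)\qquad\text{when }\bar z\ge v_0.
\end{equation}

The function $\psi$ is continuous and piecewise affine, and $-\partial_j\psi$ equals either $1-e^{-\ell w_j}$ or $e^{-\ell(1-w_j)}-e^{-\ell}$. Hence
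\begin{equation}\label{eq:slope}
2e^{-2}w_jx\le-\sqrt N\,\partial_j\Gamma\le2w_jx .
\end{equation}
On a rectangle with sides $\eta_1,\eta_2$, the oscillation of $\log\Theta$ is therefore at most $c\omega(\eta_1+\eta_2)+4/x\le c+2$. The area of the rectangle is $1/(\omega x^2)$, so
\[
\sum_{s\in\mathcal G}\Theta(s)\le C\omega x^2\int_{\RR\times[0,z_2+\eta_2]}\Theta(s)\,ds.
\]
We estimate the integral in two ways. On a line where $s_1-s_2$ is constant, $\tau$ is constant, and by \eqref{eq:slope} the function $\sqrt N\Gamma$ decreases in $s_2$ at rate at least $2e^{-2}x$. Integrating first along these lines gives the bound $Cx^{-1}(\delta+1/\omega)$. Alternatively, drop $\tau$ and integrate first in $s_1$, which gives $C(w_1x)^{-1}(z_2+\eta_2)$. Therefore
\[
\sum_{s\in\mathcal G}\Theta(s)\le Cx\big(1+\omega\min\{\delta,z_2/w_1\}\big).
\]
If $1-\delta\ge v_0/2$, then $\delta\le C\delta(1-\delta)$. Otherwise $\delta\ge1/2$ and $z_2\le1-\delta<v_0/2$, so that $w_1\ge\bar z-z_2\ge v_0/2$ and $z_2/w_1\le C\delta(1-\delta)$. In both cases \eqref{eq:sum} holds.
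\end{proof}

\section{Bounds on the error rates}

We now let the directions be random and prove the main result.

\begin{theorem}\label{th:main}
Let $\kappa$ be as in \eqref{eq:new}. There is an absolute constant $C$ such that, for all Borel probability measures $Q^u,Q^v,W$ on $F$, all $N,M\ge1$ and all $\gamma>0$,
\[
\PP(\hat D\ge D+\gamma)\le Ce^{-\kappa\gamma^2},\qquad\PP(\hat D\le D-\gamma)\le1.6\,e^{-\kappa\gamma^2}.
\]
\end{theorem}

\begin{proof}
We may assume $\gamma\le1$. We show that, for $0<\lambda\le2\kappa$ and all real $y$,
\begin{align}
\PP(\hat D-D\ge y)&\le Ce^{-\lambda y+\lambda^2/(4\kappa)},\label{eq:U}\\
\EE e^{\lambda(D-\hat D)}&\le1.6\,e^{\lambda^2/(4\kappa)}.\label{eq:L}
\end{align}
The theorem follows on taking $\lambda=2\kappa\gamma$.

If $M>N$, then $\hat D$ is the average of the estimators built from the $N$-element subsets of the directions. Lemma \ref{lem:avg} and Jensen's inequality reduce \eqref{eq:U} and \eqref{eq:L}, respectively, to the case $M=N$. So assume $r=M/N\le1$, and put $\beta=\lambda^2/(4N)$. Then $\lambda\le2N$ and $\beta\le Mr(2-r)^2\le32M/27$, as required by Proposition \ref{prop:pair} and Lemma \ref{lem:mf}. The exponent $\kappa$ enters through the inequality
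\begin{equation}\label{eq:key}
\frac{\lambda^2}{4M}\big[2q(1-q)+rq^2\big]\le\frac{\lambda^2}{4M(2-r)}=\frac{\lambda^2}{4\kappa},\qquad q\in[0,1].
\end{equation}
Taking $q=1$ shows that $\beta\le\lambda^2/(4\kappa)$.

\medskip
\textit{Proof of \eqref{eq:U}.}
Write $\bar d$ and $\overline{d^2}$ for the averages of the $d(B_m)$ and of their squares. Condition on the directions, and apply Lemma \ref{lem:two} to their empirical measure. In the notation of Proposition \ref{prop:pair}, every component has $\bar z=1-\bar d$, and the average of $\chi$ over the mixture is $\bar d-\overline{d^2}\le\bar z$. The average of $\sigma^2$ is thus $1+\bar d^{\,2}-2\overline{d^2}$ if $\bar z\ge1/10$, and it is less than $1/4$ otherwise. Apply Proposition \ref{prop:pair} and Lemma \ref{lem:avg} to the variables $\lambda\sum_jw_j(\hat d-d)(h_j)-\beta\sigma^2$, and then integrate over the directions:
\begin{equation}\label{eq:cond}
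\PP(\hat D-D\ge y)\le Ce^{-\lambda y}\Big(\EE e^{\lambda(\bar d-D)+\beta/4}+\EE e^{\lambda(\bar d-D)+\beta(1+\bar d^{\,2}-2\overline{d^2})}\Big).
\end{equation}
The first expectation is at most $e^{\lambda^2/(4\kappa)}$, by Hoeffding's bound and \eqref{eq:key} with $q=1/2$.

For the second, let $\mu$ be the law of $d(B_1)$, and use Lemma \ref{lem:mf} with $\Lambda(t)=\lambda(t-D)+\beta(1+t^2)$ and $g(t)=-2\beta t^2$. It suffices to show that every law $\nu$ on $[0,1]$, with first two moments $m_1,m_2$, satisfies
\[
\Phi:=\lambda(m_1-D)+\beta(1+m_1^2-2m_2)-M\,\KL(\nu\|\mu)\le\frac{\lambda^2}{4\kappa}.
\]
If $m_1\le D$, then $\Phi\le\beta$ and we are done. Otherwise put $b=m_2/m_1$, $p=m_1/b\le1$ and $p_0=D/b<p$. For $\eta\ge0$, the function $t^{-1}\log(1+\eta t)=\int_0^\eta(1+st)^{-1}ds$ is convex in $t\ge0$. The variational formula for relative entropy, followed by Jensen's inequality for the law $t\,\nu(dt)/m_1$, gives
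\[
\KL(\nu\|\mu)\ge\int\log(1+\eta t)\,\nu(dt)-\log(1+\eta D)\ge p\log(1+\eta b)-\log(1+\eta bp_0).
\]
The supremum of the right side over $\eta\ge0$ is $\kl(p\|p_0)$. Apply Lemma \ref{lem:kl} with $\lambda b$ in place of $\lambda$, and write $b\tilde p=\tau m_1$ with $\tau\in[0,1]$. This gives
\[
\Phi\le\frac{\lambda^2}{4M}\big[2\tau m_2-2\tau^2m_1^2+r(1+m_1^2-2m_2)\big].
\]
For fixed $\tau$ and $m_1$, the bracket is affine in $m_2\in[m_1^2,m_1]$. At $m_2=m_1$ it equals $2\tau m_1(1-\tau m_1)+r(1-m_1)^2$, which is at most the bracket in \eqref{eq:key} with $q=1-\tau m_1$. At $m_2=m_1^2$ it equals
\[
2\tau(1-\tau)m_1^2+r(1-m_1^2)\le\max\{\tfrac12,r\}\le\frac1{2-r}.
\]
Hence $\Phi\le\lambda^2/(4\kappa)$, and \eqref{eq:U} follows from \eqref{eq:cond}.

\medskip
\textit{Proof of \eqref{eq:L}.}
The quantity $\EE e^{-\lambda\hat D}=\EE\big(\int e^{-\lambda\hat d(h)/M}W(dh)\big)^M$ is convex in $W$. By Lemma \ref{lem:two}, we may assume that each direction is $h_j$ for a random label $j\in\{1,2\}$ with law $(w_1,w_2)$. Put $z_j=1-d(h_j)$, labelled so that $z_1\ge z_2$, and $\ell=\lambda/N$. Let $\hat w$ be the proportion of labels equal to $1$.

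The supremum defining $d(h_j)$ is attained at a point or as a left limit. So there is a set $A_j$, the inverse image of a half-line under $\langle\cdot,h_j\rangle$, with $Q^u(A_j)-Q^v(A_j)=d(h_j)$. Put
\[
\hat z_j=\frac1N\sum_n\big(1_{\{Y_n^u\notin A_j\}}+1_{\{Y_n^v\in A_j\}}\big).
\]
For any $c=(c_1,c_2)\in[0,1]^2$ we have $1-\hat d(h_j)\le\min\{1,\hat z_j\}\le1-c_j+c_j\hat z_j$.

For $y\in[0,1]$ write $(y_1,y_2)=(y,1-y)$ and $\varphi(t)=\ell\sum_jy_jc_j1_{\{t<z_j\}}$, $t\in[0,2]$. We claim that
\begin{equation}\label{eq:nested}
\EE\exp\Big\{\lambda\sum_jy_jc_j\hat z_j\Big\}\le\Big(\frac12\int_0^2e^{\varphi(t)}dt\Big)^{2N}.
\end{equation}
The left side is the $N$th power of a product of two expectations, one for each sample. Bound this product by the square of their average. The average equals $\EE\prod_j\big(1+(e^{\ell y_jc_j}-1)1_{E_j}\big)$, where $E_j$ is $\{Y_1^u\notin A_j\}$ or $\{Y_1^v\in A_j\}$ according to one toss of a fair coin. Since $\PP(E_j)=z_j/2$, this expectation is largest when $E_2\subset E_1$, which gives \eqref{eq:nested}. Consequently $\EE[e^{\lambda(D-\hat D)}\mid\hat w]\le e^{\Lambda_c(\hat w)}$, where
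\[
\Lambda_c(y)=\lambda(D-1)+\lambda\sum_jy_j(1-c_j)+2N\log\Big(\frac12\int_0^2e^{\varphi(t)}dt\Big).
\]

Let $\rho$ be the multiple of $e^\varphi$ with $\int_0^2\rho=2$, and put $z_j'=\int_0^{z_j}\rho$. Then $\Lambda_c''(y)$ is $2N\ell^2$ times the variance of $c_11_{\{t<z_1\}}-c_21_{\{t<z_2\}}$ under the density $\rho/2$. This function takes values in $[c_1-1,c_1]$, so $\Lambda_c''\le2\beta$. Lemma \ref{lem:mf} therefore applies with $g=0$ and $\mu$ the Bernoulli law of mean $w_1$.

To choose $c$, consider the continuous map of $[0,1]^3$ into itself that replaces $y$ by the mean of $\nu_y$, and $c_j$ by the point of $[0,1]$ nearest to $c_j+1-z_j'$. By Brouwer's theorem it has a fixed point $(y,c)$. At this point $\nu_y$ is Bernoulli with mean $y$, and $1-c_j+c_jz_j'=\min\{1,z_j'\}$. Since $2\log(\frac12\int_0^2e^\varphi)=\int_0^2\rho\varphi-\int_0^2\rho\log\rho$, Lemma \ref{lem:mf} gives $\EE e^{\lambda(D-\hat D)}\le1.6\,e^\Psi$, with
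\[
\Psi=\lambda\big(q'-(1-D)\big)-N\int_0^2\rho\log\rho-M\,\kl(y\|w_1),\qquad q'=\sum_jy_j\min\{1,z_j'\}.
\]

As $\rho$ is positive and nonincreasing, there is $\theta\in(0,1]$ with $\int_0^\theta\rho=1$. Put $K=\int_0^\theta\rho\log(\theta\rho)\ge0$. Jensen's inequality on $[\theta,2]$ gives
\[
\int_0^2\rho\log\rho\ge K-\log\big(\theta(2-\theta)\big)\ge K+(1-\theta)^2 .
\]
On $[0,\theta]\times\{1,2\}$ consider the laws $\rho(t)dt\otimes(y_1,y_2)$ and $\theta^{-1}dt\otimes(w_1,w_2)$. They give the event $\{(t,j):t<z_j\}$ the probabilities $q'$ and $q=\theta^{-1}\sum_jw_j\min\{z_j,\theta\}$. The data processing inequality yields $K+\kl(y\|w_1)\ge\kl(q'\|q)$. Since $N\ge M$ and $1-D=\sum_jw_jz_j\ge\theta q$,
\begin{align*}
\Psi&\le\lambda(q'-q)-M\,\kl(q'\|q)+\lambda q(1-\theta)-N(1-\theta)^2\\
&\le\lambda(q'-q)-M\,\kl(q'\|q)+\beta q^2.
\end{align*}
If $q'\le q$, this is at most $\beta$. If $q'>q$, Lemma \ref{lem:kl} bounds it by the left side of \eqref{eq:key} at the point $(q'+2q)/3\ge q$. In both cases $\Psi\le\lambda^2/(4\kappa)$, which proves \eqref{eq:L}.
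\end{proof}

\begin{remark}
When $W$ is a point mass, $\hat D$ does not depend on $M$, so we may take $\kappa=N$. Theorem \ref{th:main} then replaces the factor $\sqrt N\gamma$ of Underwood and Paillusson \cite{UP}, for equal sample sizes, by a constant.
\end{remark}

\begin{remark}\label{rem:const}
The constant produced by Proposition \ref{prop:pair} is very large. A numerical bound with a smaller exponent follows from standard tools. Changing one curve moves $\hat D$ by at most $1/N$, and changing one direction moves it by at most $1/M$. Massart's bound gives $|\EE\hat D-D|\le\sqrt{2\pi/N}$. By the bounded differences inequality \cite{McD},
\[
\PP\big(|\hat D-D|\ge\gamma+\sqrt{2\pi/N}\big)\le2\exp\Big\{-\frac{2NM}{N+2M}\gamma^2\Big\}.
\]
At $M=N$, the exponents in \eqref{eq:old}, in this bound and in Theorem \ref{th:main} are $N/32$, $2N/3$ and $N$.
\end{remark}

\section{Optimality of the bound}

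In this section $W$ is the law of the Brownian bridge, and $\mathcal Q$ is the class of laws considered in \cite{GNSV}. A law belongs to $\mathcal Q$ if its projections on nonzero directions are continuous and its moments $m_k=\int\|y\|^kQ(dy)$ are finite with $\sum_km_k^{-1/k}=\infty$. Define
\[
p_{N,M}(\gamma)=\sup_{Q^u,Q^v\in\mathcal Q}\PP(\hat D\ge D+\gamma).
\]

\begin{theorem}\label{th:opt}
Let $N,M\to\infty$ with $\min\{M/N,1\}\to r\in[0,1]$, and let $G$ be standard normal. For every $x>0$,
\[
\liminf p_{N,M}\Big(\frac x{\sqrt\kappa}\Big)\ge\begin{cases}\sqrt{r/(2-r)}\;e^{-x^2}&\text{if }r>0,\\[2pt]\PP(G>\sqrt2\,x)&\text{if }r=0.\end{cases}
\]
Hence there are no constants $C',\epsilon>0$ such that $p_{N,M}(\gamma)\le C'e^{-(1+\epsilon)\kappa\gamma^2}$ for all $\gamma$ along this sequence. If $r>0$, the constant $C$ of Theorem \ref{th:main} cannot be replaced by a function of $\kappa\gamma^2$ that vanishes at infinity.
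\end{theorem}

\begin{proof}
Put $q=1/(2-r)$. Choose $g_+,g_-\in F$ such that $\langle B_1,g_+\rangle$ and $\langle B_1,g_-\rangle$ are standard normal with correlation $\cos(\pi q)$. These two variables have opposite signs with probability $q$. Let $\zeta_n^u,\zeta_n^v$ be uniform on $[-1,1]$ and let $B_n^u,B_n^v$ be Brownian bridges, all independent of each other and of the directions. For $L>0$ define
\[
Y_n^u=e^{L|\zeta_n^u|}g_{\operatorname{sgn}(\zeta_n^u)}+B_n^u,\qquad
Y_n^v=-e^{L|\zeta_n^v|}g_{\operatorname{sgn}(-\zeta_n^v)}+B_n^v.
\]
The Gaussian terms make all nonzero projections continuous, and $m_k^{1/k}=O(\sqrt k)$. So both laws belong to $\mathcal Q$.

Fix $N$ and $M$, and let $L\to\infty$. Apply to all projections the increasing map $t\mapsto\operatorname{sgn}(t)\log(1+|t|)/L$, which changes neither $d$ nor $\hat d$. If $\langle h,g_+\rangle$ and $\langle h,g_-\rangle$ have opposite signs, the transformed projections on $h$ converge almost surely to $\zeta_n^u$ and $\zeta_n^v$, up to a common sign. The limits have a continuous law and no ties. Therefore $d(h)\to0$ and $\hat d(h)\to K_N$, where $K_N$ is the Kolmogorov--Smirnov distance between the samples $(\zeta_n^u)$ and $(\zeta_n^v)$. If the signs agree, the limits are $|\zeta_n^u|$ and $-|\zeta_n^v|$, up to a common sign, and both $d(h)$ and $\hat d(h)$ tend to $1$.

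Let $\hat q$ be the proportion of directions of the first kind. Then $M\hat q$ is binomial with parameters $M$ and $q$, and is independent of $K_N$. We have shown that $\hat D-D\to q-\hat q+\hat qK_N$ almost surely. By Fatou's lemma,
\begin{equation}\label{eq:model}
p_{N,M}(\gamma)\ge\PP(q-\hat q+\hat qK_N>\gamma).
\end{equation}

Now let $N,M\to\infty$. By Smirnov's theorem, $\sqrt NK_N$ converges in law to $K=\sqrt2\sup|B^0|$, where $B^0$ is a standard Brownian bridge on $[0,1]$. The formula $\PP(\sup B^0>t)=e^{-2t^2}$ for $t\ge0$ shows that $\PP(K>t)\ge e^{-t^2}$ for all real $t$. Put $b=r/(2-r)$. Since $\kappa q^2/N\to b$ and $\kappa q(1-q)/M\to(1-b)/2$, the central limit theorem gives
\[
\sqrt\kappa\,(q-\hat q+\hat qK_N)\ \Longrightarrow\ X=\sqrt{(1-b)/2}\;G+\sqrt b\,K,
\]
with $G$ and $K$ independent. By \eqref{eq:model}, the lower limit in the statement is at least $\PP(X>x)$. For $r=0$ this equals $\PP(G>\sqrt2x)$. For $r>0$,
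\[
\PP(X>x)\ge\EE\exp\Big\{-\frac{\big(x-\sqrt{(1-b)/2}\,G\big)^2}b\Big\}=\sqrt b\,e^{-x^2}.
\]
The last two assertions follow by letting $x\to\infty$.
\end{proof}

\section{Consistency of the partition selection}

A clustering error requires a large value of $\hat D$ for two equal laws, or a small value for two different laws. Both events have bounds with explicit constants. They lead to a threshold that depends neither on $M$ nor on the data.

\begin{theorem}\label{th:clust}
Let $\alpha\in(0,1)$ and
\[
\gamma_\alpha=\sqrt{\frac1N\Big(2+\log\frac{S_U(S_U-1)}{2\alpha}\Big)}.
\]
Suppose that $D(u,v)\ge(1+\sqrt{N/\kappa})\gamma_\alpha$ whenever $Q^u\ne Q^v$. Then $\PP(\hat P(\gamma_\alpha)\ne P^*)\le\alpha$.
\end{theorem}

\begin{proof}
Suppose $Q^u=Q^v$. Since $N\hat D^2\le\frac1M\sum_mN\hat d(B_m)^2$, the bound of Wei and Dudley and Lemma \ref{lem:avg}, applied given the directions, yield $\PP(\hat D(u,v)\ge\gamma_\alpha)\le e^{2-N\gamma_\alpha^2}$. If $Q^u\ne Q^v$, Theorem \ref{th:main} gives
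\[
\PP(\hat D(u,v)<\gamma_\alpha)\le1.6\,e^{-\kappa(D(u,v)-\gamma_\alpha)^2}\le e^{2-N\gamma_\alpha^2}.
\]
Sum over the $S_U(S_U-1)/2$ pairs. With probability at least $1-\alpha$, the pairs with $\hat D(u,v)<\gamma_\alpha$ are exactly those with equal laws. On this event, two clusters have linkage below $\gamma_\alpha$ if and only if they lie in one block of $P^*$. The procedure therefore stops at $P^*$.
\end{proof}

For $M\ge N$ the separation condition reads $D(u,v)\ge2\gamma_\alpha$. For fixed laws and $W$ of full support, the condition holds eventually whenever $\alpha\to0$ and $\log(1/\alpha)/\min\{N,M\}\to0$. The procedure is thus consistent with no moment or continuity assumption.

\end{document}
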